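\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,setspace}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{E\arabic{assumption}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\OP}{\mathcal O_P}
\newcommand{\cB}{\mathcal B}
\newcommand{\hG}{\widehat\Gamma}

\begin{document}
\onehalfspacing
\title{A Short Proof of the Limit Theory for the Distributed Lag Approach\\ to the Generalized Dynamic Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the consistency and asymptotic normality theorems of \citet{G} for the regression of a series on current and lagged static principal components. First, we rescale the principal component weights so that they are an exact left inverse of the loadings. Then the eigenvector equation becomes an identity for the distance between these weights and those of the infeasible cross-section regression. This identity gives both the first and the second order error bounds. No eigenvector perturbation theorem is used. Normality needs neither the limit of a rotation matrix nor distinct eigenvalues and, when the asymptotic variances are positive, no restriction on the relative growth of $n$ and $T$. Some of the original hypotheses are printed in a weaker form than the original proof uses. We adopt the form that is used, and show by examples that normality can fail otherwise.
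\end{abstract}

\section{Introduction}
Let $(y_{it}: i\in\mathbb N,\ t\in\mathbb Z)$ be a zero mean panel following the Generalized Dynamic Factor Model (GDFM) of \citet{FHLR}, \citet{FL} and \citet{HL}:
\begin{equation}\label{eq:gdfm}
y_{it}=\chi_{it}+\xi_{it},\qquad \chi_{it}=\sum_{l\ge0}\psi_{il}\,\varepsilon_{t-l}.
\end{equation}
Here $(\varepsilon_t)$ is a finite dimensional orthonormal white noise and the filters are square summable. The term $(\xi_{it})$ is dynamically idiosyncratic: its averages over units and dates vanish in mean square whenever the sum of the squared weights does. By rescaling, this means that for a constant $\cB$ and all finitely supported weights,
\begin{equation}\label{eq:idio}
\E\Big(\sum_{j,s}\omega_{js}\xi_{js}\Big)^2\le \cB\sum_{j,s}\omega_{js}^2 .
\end{equation}

\citet{G}, henceforth [G], studies the case in which the dynamic common component $\chi_{it}$ is a finite distributed lag of $r$ pervasive factors $F_t$. Put $x_t:=(F_t',\dots,F_{t-p}')'$ and let $F_t^w$ be the residual from projecting the $p$ lags on $F_t$. Then
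\begin{equation}\label{eq:model}
y_{it}=\underbrace{\beta_ix_t}_{\chi_{it}}+\,\xi_{it}
=\underbrace{\Lambda_iF_t}_{C_{it}}+\underbrace{\Lambda_i^wF_t^w}_{e_{it}^\chi}+\,\xi_{it},
\qquad e_{it}:=e^\chi_{it}+\xi_{it},
\end{equation}
where $C_{it}$ is the static and $e^\chi_{it}$ the weak common component. Given $n$ series and $T$ dates, $\widehat C_{it}$ is the fitted value from regressing $y_{it}$ on the first $r$ principal components. Adding $p$ lags of them gives $\widehat\chi_{it}$, and $\widehat e^\chi_{it}:=\widehat\chi_{it}-\widehat C_{it}$. The main result of [G] is that these estimators are consistent (Theorem 1 there) and, if $\sqrt n/T\to0$ and $\sqrt T/n\to0$, asymptotically normal (Theorems 2--4 there).

The proof in [G] builds on \citet{Bai}, \citet{BN06} and \citet{Bar} and takes twelve lemmas. It compares sample and population eigenvectors through the theorem of \citet{YWS}, finds the limits of three rotation matrices, and derives separate limit laws for factors and loadings. The shortest treatment we know of the static model is that of \citet{BN20,BN23}. They expand the eigenvector equation into four terms, find the limit of the sample covariance between true and estimated factors, prove that five rotation matrices are asymptotically equivalent, and bound cross products of the errors in both factors and loadings. Their model has no lags, and they assume the counterparts of Lemma \ref{lem:cov}(ii) and (iii) below.

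This paper makes three contributions. Firstly, we replace these steps by one exact identity, Lemma \ref{lem:id}. The rest is a list of moment bounds and the least squares formula. The estimated loadings matrix is never expanded, and the only rotation matrix in the normality proof cancels before any limit is taken. The dynamic, static and weak common components are handled together.

Secondly, the argument proves more. With positive asymptotic variances, both rate conditions can be dropped, as \citet{Bai} found for the static model. Distinct eigenvalues are not needed for normality, and Assumption E2(iii) of [G] is not needed at all.

Thirdly, we make the hypotheses precise. Read literally, the assumptions of [G] do not imply normality. Remark \ref{rem:read} lists the places where the proof in [G] uses more than is printed, and Appendix \ref{app:ex} gives counterexamples.

Several ingredients are known. Our matrix $G$ is the transpose of $H_{NT,4}$ in \citet{BN20} and appears in [G] as $\widehat{\mathcal K}\Lambda^n$. Treating factor estimates as cross-sectional averages goes back to \citet{Ch} and is central to [G] and \citet{FanLiao}. Projecting an eigenvector equation on the complement of a reference subspace, and normalising the basis against that subspace, are classical devices \citep{DK,St}; \citet{JUY} use such a projection for factor models. The regression step is the usual one of \citet{BN06}. Our contribution is the observation that, with this normalisation, the projected equation alone controls every error term of the regression.

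Section \ref{sec:rep} derives the identity, and Section \ref{sec:est} states the assumptions and theorems. Appendices \ref{app:main} and \ref{app:aux} contain the complete proofs and do not depend on Appendix \ref{app:ex}.

\section{Representation Theory: Principal Components as Static Averages}\label{sec:rep}
Write $y_s,e_s,\xi_s,\Lambda,\Lambda^w$ for the stacks over the first $n$ units. A bar denotes division by $\sqrt n$, so that
\[
\bar y_s=\bar\Lambda F_s+\bar e_s,\qquad \Gamma_\Lambda^n:=\bar\Lambda'\bar\Lambda .
\]
For two sequences let $\hG_{XY}(h):=T^{-1}\sum_{s=1}^TX_sY_{s-h}'$, $\hG_{XY}:=\hG_{XY}(0)$ and $\hG_X:=\hG_{XX}$. Let $M$ be the diagonal matrix of the $r$ largest eigenvalues of $S:=\hG_{\bar y}$, in decreasing order, and let $P$ hold corresponding orthonormal row eigenvectors. The normalized principal components $\widehat W_s$ are given by
\[
PS=MP,\qquad PP'=I_r,\qquad \widehat W_s:=M^{-1/2}P\bar y_s .
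\]

If the loadings were known, we would estimate $F_s$ by a cross-section regression. Its weights, its error and its residual projector are
\[
\bar\Lambda^+:=(\Gamma_\Lambda^n)^{-1}\bar\Lambda',\qquad u_s:=\bar\Lambda^+\bar e_s,\qquad Q:=I_n-\bar\Lambda\bar\Lambda^+ .
\]
The weights satisfy $\bar\Lambda^+\bar\Lambda=I_r$. We rescale $P$ to have the same property. Whenever $M$ and $B:=P\bar\Lambda$ are invertible, set
\[
K:=B^{-1}P,\qquad v_s:=K\bar e_s,\qquad G:=M^{-1/2}B,\qquad A:=B^{-1}M^{-1}B .
\]

\begin{lemma}[Exact Representation]\label{lem:id}
If $M$ and $B$ are invertible, then $\widehat W_s=G(F_s+v_s)$ and
\begin{equation}\label{eq:id}
v_s=u_s+\Delta\bar e_s,\qquad\text{where}\qquad \Delta=A\big(\hG_{F\bar e}+\hG_{v\bar e}\big)Q .
\end{equation}
\end{lemma}
\begin{proof}
Since $K\bar\Lambda=I_r$, we have $K\bar y_s=F_s+v_s$ and $\Delta:=KQ=K-\bar\Lambda^+$. This gives the formulas for $\widehat W_s=GK\bar y_s$ and for $v_s$. The equation $PS=MP$ reads $K=AKS$. As $Q\bar y_s=Q\bar e_s$,
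\[
\Delta=AKSQ=A\,\frac1T\sum_{s=1}^T(K\bar y_s)(Q\bar y_s)'=A\,\frac1T\sum_{s=1}^T(F_s+v_s)\bar e_s'Q.\qedhere
\]
\end{proof}

Fitted values do not change under an invertible transformation of the regressors. Hence $G$ drops out of $\widehat\chi_{it}$ and $\widehat C_{it}$, and we may regress on $F_s+v_s$ and its lags. We shall use \eqref{eq:id} twice. With $\delta:=\max(n^{-1/2},T^{-1/2})$, the first use gives $\Delta=\OP(\delta)$ and thus consistency. It also shows that $\hG_{v\bar e}=\OP(\delta^2)$, and the second use then lets us replace $v_t$ by $u_t$.

\section{Estimation}\label{sec:est}
The unit $i$, the date $t>p$ and the orders $r,p$ are fixed, while $n,T\to\infty$. Matrix orders refer to the spectral norm $\|\cdot\|$. The constant $\cB$ does not depend on $n$, $T$, units or dates. Put
\[
\eta_s:=n^{-1/2}\Lambda'\xi_s,\qquad \widehat x_s:=(\widehat W_s',\dots,\widehat W_{s-p}')' .
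\]
Let $\widehat\beta_i$ and $\widehat\Lambda_i$ be the least squares coefficients of $y_{is}$ on $\widehat x_s$ and on $\widehat W_s$, so that $\widehat\chi_{it}=\widehat\beta_i\widehat x_t$ and $\widehat C_{it}=\widehat\Lambda_i\widehat W_t$. Lags add or remove a bounded number of end terms in time averages. These contribute $\OP(T^{-1})=\OP(\delta^2)$ wherever they occur, and we suppress them. The assumptions carry the same labels as in [G].

\subsection{Consistency of Factors, Loadings and Common Components}
\begin{assumption}[Loadings]\label{E1}
Model \eqref{eq:model} holds with deterministic loadings. The process $(F_s)$ is weakly stationary with mean zero and variance $I_r$, and is orthogonal to $(\xi_{js})$ at all leads and lags. Moreover:
\begin{itemize}
\item[(i)] $\Gamma_x:=\E[x_sx_s']>0$;
\item[(ii)] $\Gamma_\Lambda^n=\Gamma_\Lambda+\mathcal O(n^{-1/2})$, where $\Gamma_\Lambda=P_\Lambda'D_\Lambda P_\Lambda>0$ with $P_\Lambda$ orthogonal and $D_\Lambda$ diagonal and decreasingly ordered;
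\item[(iii)] the diagonal entries of $D_\Lambda$ are distinct;
\item[(iv)] $\|\Lambda_j\|\le\cB$, $\|\E[\xi_s\xi_s']\|\le\cB$ and $\|\Lambda^w\|^2\le\cB$.
\end{itemize}
\end{assumption}
Part (iv) collects parts (iv)--(vi) in [G].

\begin{assumption}[Sample Covariances]\label{E2}
For each fixed $h\in\mathbb Z$ and all $j,k$, the bound
\begin{equation}\label{eq:ms}
\E\Big\|T^{-1/2}\sum_{s=1}^T(Z_s-\E Z_s)\Big\|^2\le\cB
\end{equation}
holds for $Z_s$ equal to (i) $F_sF_{s-h}'$, (ii) $\xi_{js}\xi_{k,s-h}$, (iii) $\eta_s\eta_{s-h}'$, (iv) $\xi_{js}F_{s-h}'$ and (v) $\eta_sF_{s-h}'$.
\end{assumption}

We match the signs of the eigenvectors by taking the diagonal of $BP_\Lambda'$ non-negative. This matters only for statements involving $P_\Lambda$.

\begin{theorem}[Consistency]\label{thm:cons}
Let \ref{E1} and \ref{E2} hold. Let $R$ be either $\widehat H:=\hG_{\widehat WF}\hG_F^{-1}$ or $P_\Lambda$, and let $\mathcal R$ be either $\widehat{\mathcal H}:=\hG_{\widehat xx}\hG_x^{-1}$ or $I_{p+1}\otimes P_\Lambda$. Then each of the following is $\OP(\delta)$:
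\begin{itemize}
\item[(i)] $\widehat W_t-RF_t$ and $\widehat x_t-\mathcal Rx_t$;
\item[(ii)] $\widehat\Lambda_i-\Lambda_iR^{-1}$ and $\widehat\beta_i-\beta_i\mathcal R^{-1}$;
\item[(iii)] $\widehat C_{it}-C_{it}$, $\widehat\chi_{it}-\chi_{it}$ and $\widehat e^\chi_{it}-e^\chi_{it}$.
\end{itemize}
\end{theorem}

\subsection{Asymptotic Normality}
The limit is driven by a sum over time and a sum over the cross-section:
\[
a_T:=\frac1{\sqrt T}\sum_{s=1}^T\begin{pmatrix}x_s\xi_{is}\\ F_se_{is}\end{pmatrix},\qquad b_n:=(\eta_t',\dots,\eta_{t-p}')' .
\]

\begin{assumption}[Central Limit Theorem]\label{E3}
We have $(x_t,a_T,b_n)\Rightarrow(x_t,a,b)$, where $x_t$, $a\sim\mathcal N(0,\Omega)$ and $b\sim\mathcal N(0,\Theta)$ are independent. In the notation of [G],
\[
\Omega=\begin{pmatrix}\Omega_{x\xi}(i)&\Omega_{x\xi,Fe}(i)\\ \Omega_{x\xi,Fe}(i)'&\Omega_{Fe}(i)\end{pmatrix},\qquad \Theta=\Theta_{\Lambda\Xi}(t).
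\]
\end{assumption}

\begin{assumption}[Idiosyncratic Auto-Covariance]\label{E4}\leavevmode
\begin{itemize}
\item[(i)] $\sum_{k}|\E[\xi_{ks}\xi_{j,s-h}]|\le\cB$ for all $j,s,h$;
\item[(ii)] $\Lambda'\Lambda^w=\mathcal O(1)$;
\item[(iii)] \eqref{eq:ms} holds for $Z_s=\eta_s\xi_{j,s-h}$, for each fixed $h$ and all $j$;
\item[(iv)] either (a) $(F_s)$ and $(\xi_{js})$ are independent, or (b) for some $\rho\in(0,1)$ and all $j,s,t$,
\[
|\E[\xi_{js}\xi_{jt}]|\le\cB\rho^{|s-t|},\qquad
\E\Big\|\frac1{\sqrt{nT}}\sum_{j=1}^n\sum_{s=1}^TF_s\big(\xi_{js}\xi_{jt}-\E[\xi_{js}\xi_{jt}]\big)\Big\|^2\le\cB .
\]
\end{itemize}
\end{assumption}

To each component $c_{it}\in\{\chi_{it},C_{it},e^\chi_{it}\}$ we attach two row vectors, conformable with $a_T$ and $b_n$:
\[
\begin{array}{c|c|c}
c_{it}&\alpha&\gamma\\ \hline
\chi_{it}&(x_t'\Gamma_x^{-1},\ 0)&\beta_i(I_{p+1}\otimes\Gamma_\Lambda^{-1})\\
C_{it}&(0,\ F_t')&(\Lambda_i\Gamma_\Lambda^{-1},\ 0)\\
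e^\chi_{it}&(x_t'\Gamma_x^{-1},\ -F_t')&\beta_i(I_{p+1}\otimes\Gamma_\Lambda^{-1})-(\Lambda_i\Gamma_\Lambda^{-1},\ 0)
\end{array}
\]
Set $U_{it}:=\alpha\Omega\alpha'$, $V_{it}:=\gamma\Theta\gamma'$ and $\sigma^2:=U_{it}/T+V_{it}/n$. For the dynamic common component,
\[
U_{it}=x_t'\Gamma_x^{-1}\Omega_{x\xi}(i)\Gamma_x^{-1}x_t,\qquad
V_{it}=\beta_i(I_{p+1}\otimes\Gamma_\Lambda^{-1})\Theta_{\Lambda\Xi}(t)(I_{p+1}\otimes\Gamma_\Lambda^{-1})\beta_i',
\]
as in Theorem 2 of [G]. The other two rows give the variances of Theorems 4 and 3 there. Indeed, $n^{-1/2}\Lambda'e_t-\eta_t\to0$ in mean square by \ref{E4}(ii), so the matrices $\Theta_{\Lambda e}(t)$ and $\Theta_{\Lambda\Xi,\Lambda e}(t)$ of [G] are the first diagonal block and the first block column of $\Theta$.

\begin{theorem}[Asymptotic Normality of the Dynamic, Static and Weak Common Components]\label{thm:clt}
In the GDFM \eqref{eq:gdfm}, let \ref{E1}--\ref{E4} hold, except possibly \ref{E1}(iii) and \ref{E2}(iii). For each of the three components,
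\[
\frac{\widehat c_{it}-c_{it}}{\sqrt{\frac1TU_{it}+\frac1nV_{it}}}\Rightarrow\mathcal N(0,1)
\]
in either of the following cases:
\begin{itemize}
\item[(i)] $\delta/\sigma=\OP(1)$. This holds for all $n,T\to\infty$ if $U_{it}>0$ almost surely and $V_{it}>0$.
\item[(ii)] $\gamma=0$, $U_{it}>0$ almost surely, and $\sqrt T/n\to0$.
\end{itemize}
\end{theorem}
The condition $\gamma=0$ in case (ii) holds for the weak common component when $\Lambda_i^w=0$, that is, under the hypothesis that series $i$ has none.

\begin{rem}[Relation to the printed hypotheses]\label{rem:read}
In four places we follow what the proofs in [G] use instead of what is printed. Only the first concerns Theorem \ref{thm:cons}.
\begin{itemize}
\item[(a)] \emph{Dates.} In E2(ii) and E4(iii) of [G] the second date is printed as a free index. The proofs of Lemmas 6(iii) and 11(i) there take it to be a fixed lag of the summation index, and so do we. We also read the decay in E4(iv) in absolute value.
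\item[(b)] \emph{Weights.} E4(iii) is printed with equal weights in place of $\Lambda_j$, but is applied with the weights $\Lambda_j$ in the proof of Lemma 11(i) there. Equal weights do not suffice (Example \ref{ex:weights}).
\item[(c)] \emph{Joint convergence.} E3 is printed with marginal limits only. The proofs of Theorems 2 and 3 there treat the limits as jointly normal, the two sums as asymptotically independent, and $x_t$ as a constant. Our \ref{E3} states this. Marginal limits do not suffice (Example \ref{ex:joint}).
\item[(d)] \emph{Non-degeneracy.} Those proofs discard a remainder $o_P(\delta)$ and then divide by $\sigma$, which presupposes condition (i) of Theorem \ref{thm:clt}. Some such condition is necessary (Example \ref{ex:deg}); see also \citet{CY}.
\end{itemize}
The GDFM properties \eqref{eq:gdfm} and \eqref{eq:idio} enter only in Lemma \ref{lem:cov}(iii), under alternative \ref{E4}(iv)(a). That alternative is not sufficient outside the GDFM (Example \ref{ex:spec}). No spectral density is required for $(\xi_{it})$ or $(y_{it})$.
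\end{rem}

\section{Conclusion}
Once the principal component weights are scaled to invert the loadings, they differ from the weights of the cross-section regression by the explicit matrix $\Delta$ of \eqref{eq:id}. Consistency and asymptotic normality of all three common components then follow from bounds on sample covariances. Lags only shift the dates in these covariances, and weak factors only add terms of the same or smaller order.

\clearpage
\begin{center}{\LARGE\bf Appendix}\end{center}
\appendix
\numberwithin{equation}{section}

\noindent Additional notation: We collect everything that gets multiplied by an estimation error in
\[
z_s:=(x_s',\ \xi_{is},\ \bar\xi_s')' .
\]
By \ref{E1}, $\E\|z_s\|^2$ is bounded uniformly in $n$ and $s$. Each of $x_s$, $F_s$, $F_s^w$, $\xi_{is}$, $e_{is}$ and $\bar e_s$ is the image of $z_s$ under a deterministic matrix of bounded norm that does not depend on $s$. A bound on sample covariances with $z$ therefore applies to each of them.

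We write $X\simeq Y$ if $X-Y=\OP(n^{-1})+o_P(T^{-1/2})$. This holds in particular if $X-Y=\OP(\delta^2)$.

\section{Proofs of Main Theorems}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:cons}]
Put $w_s:=(v_s',\dots,v_{s-p}')'$, $\tilde x_s:=x_s+w_s$ and $\mathcal G:=I_{p+1}\otimes G$. By Lemmas \ref{lem:id} and \ref{lem:v}(i), with probability tending to one $\widehat x_s=\mathcal G\tilde x_s$, and $\mathcal G,\mathcal G^{-1}=\OP(1)$. Thus $\tilde\beta_i:=\widehat\beta_i\mathcal G$ is the least squares coefficient in
\[
y_{is}=\beta_i\tilde x_s+(\xi_{is}-\beta_iw_s),
\]
which gives
\begin{align}
\tilde\beta_i-\beta_i&=\big(\hG_{\xi_ix}+\hG_{\xi_iw}-\beta_i\hG_{wx}-\beta_i\hG_w\big)\hG_{\tilde x}^{-1},\label{eq:ols}\\
\widehat\chi_{it}-\chi_{it}&=(\tilde\beta_i-\beta_i)\tilde x_t+\beta_iw_t.\label{eq:fit}
\end{align}
By Lemma \ref{lem:v}(i) and the Cauchy--Schwarz inequality, $w_t$ and all sample covariances involving $w$ are $\OP(\delta)$. With \ref{E2}(i) and (iv) we get $\hG_{\tilde x}=\Gamma_x+\OP(\delta)$ and $\hG_{\xi_ix}=\OP(\delta)$. Hence \eqref{eq:ols} and \eqref{eq:fit} are $\OP(\delta)$. So are $\widehat x_t-\mathcal Gx_t=\mathcal Gw_t$ and $\widehat\beta_i-\beta_i\mathcal G^{-1}$.

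The same lines apply to the static regression, with $(F_s,v_s,\Lambda_i,e_{is},G)$ in place of $(x_s,w_s,\beta_i,\xi_{is},\mathcal G)$. Here $\hG_{e_iF}=\OP(\delta)$ by \ref{E2}(i) and (iv), because $\E[F_s^wF_s']=0$. This proves (iii), and it proves (i) and (ii) with $G,\mathcal G$ in place of $R,\mathcal R$.

It remains to show that $R=G+\OP(\delta)$ and $\mathcal R=\mathcal G+\OP(\delta)$. This step is not needed for Theorem \ref{thm:clt}. We have $\widehat{\mathcal H}=\mathcal G+\mathcal G\hG_{wx}\hG_x^{-1}=\mathcal G+\OP(\delta)$, and likewise for $\widehat H$. For $P_\Lambda$, insert \eqref{eq:S} into $M^{-1/2}PS\bar\Lambda=MG$ to get $G\Gamma_\Lambda=D_\Lambda G+\OP(\delta)$. Together with Lemma \ref{lem:v}(i), this shows that $J:=GP_\Lambda'$ satisfies
\[
JD_\Lambda-D_\Lambda J=\OP(\delta),\qquad JJ'=I_r+\OP(\delta).
\]
By the first relation and \ref{E1}(iii), the off-diagonal entries of $J$ are $\OP(\delta)$. By the second and the sign convention, the diagonal entries are $1+\OP(\delta)$. Hence $G=P_\Lambda+\OP(\delta)$.
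\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By Lemma \ref{lem:v}, the three terms involving $w$ in the bracket of \eqref{eq:ols} are now $\OP(\delta^2)$, and $w_t\simeq n^{-1/2}(I_{p+1}\otimes\Gamma_\Lambda^{-1})b_n$. Therefore \eqref{eq:fit} becomes
\[
\widehat\chi_{it}-\chi_{it}\simeq\hG_{\xi_ix}\Gamma_x^{-1}x_t+n^{-1/2}\beta_i(I_{p+1}\otimes\Gamma_\Lambda^{-1})b_n .
\]
In the same way $\widehat C_{it}-C_{it}\simeq\hG_{e_iF}F_t+n^{-1/2}\Lambda_i\Gamma_\Lambda^{-1}\eta_t$. These two expansions and their difference say that, for each component,
\begin{equation}\label{eq:lin}
\widehat c_{it}-c_{it}\simeq T^{-1/2}\alpha a_T+n^{-1/2}\gamma b_n .
\end{equation}

In case (i), the remainder in \eqref{eq:lin} is $o_P(\delta)$, hence $o_P(\sigma)$. Every sequence of sample sizes has a subsequence along which $(T^{-1/2},n^{-1/2})/\delta$ converges, say to $(\kappa,\lambda)$. Along it $\sigma^2/\delta^2\to\kappa^2U_{it}+\lambda^2V_{it}$, and this limit is almost surely positive because $\delta/\sigma=\OP(1)$. By \ref{E3} and the continuous mapping theorem,
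\[
\frac{\widehat c_{it}-c_{it}}{\sigma}\Rightarrow\frac{\kappa\,\alpha a+\lambda\,\gamma b}{\sqrt{\kappa^2U_{it}+\lambda^2V_{it}}} .
\]
The right side is $\mathcal N(0,1)$ given $x_t$, hence also unconditionally. As the limit does not depend on the subsequence, the whole sequence converges.

In case (ii), the remainder is $o_P(T^{-1/2})$. The ratio is then $\alpha a_T/\sqrt{U_{it}}+o_P(1)$, and the same conclusion follows.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
In this section $t\ge1$ is any fixed date and $h$ is any fixed lag. The first lemma involves no estimator.

\begin{lemma}[Sample Covariances]\label{lem:cov}
Let \ref{E1} and \ref{E2} hold.
\begin{itemize}
\item[(i)] $\sup_s\E\|u_s\|^2=\mathcal O(n^{-1})$, and $\hG_{\bar\xi z}(h)$ and $\hG_{\bar ez}(h)$ are $\OP(\delta)$.
\item[(ii)] Under \ref{E4}(i)--(iii), $\hG_{uz}(h)=\OP(\delta^2)$.
\item[(iii)] In the GDFM, under \ref{E4}(iv), $\hG_{F\bar e}\,\bar e_t\simeq0$.
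\end{itemize}
\end{lemma}
\begin{proof}
By definition,
\begin{equation}\label{eq:eu}
\bar e_s=\bar\xi_s+n^{-1/2}\Lambda^wF_s^w,\qquad
u_s=(\Gamma_\Lambda^n)^{-1}\big(n^{-1/2}\eta_s+n^{-1}\Lambda'\Lambda^wF_s^w\big).
\end{equation}

(i) The bound on $u_s$ follows from $\E\|\eta_s\|^2\le\cB\operatorname{tr}\Gamma_\Lambda^n$ and $\Lambda'\Lambda^w=\mathcal O(\sqrt n)$. Since $\E(\omega'\bar\xi_s)^2\le\cB/n$ for every unit vector $\omega$, the mean of $\hG_{\bar\xi z}(h)$ is $\mathcal O(n^{-1/2})$ by Cauchy--Schwarz. By \ref{E2}(ii) and (iv), this matrix consists of $\mathcal O(n)$ entries of variance $\mathcal O(n^{-1}T^{-1})$ and $n^2$ entries of variance $\mathcal O(n^{-2}T^{-1})$. Its deviation from the mean is thus $\OP(T^{-1/2})$ in Frobenius norm. By \eqref{eq:eu}, passing from $\bar\xi$ to $\bar e$ adds $\OP(n^{-1/2})$.

(ii) By \ref{E1}(iv) and \ref{E4}(i), the mean of $\hG_{\eta\xi_j}(h)$ has norm at most $\cB^2n^{-1/2}$. With \ref{E4}(iii), $\E\|\hG_{\eta\xi_j}(h)\|^2=\mathcal O(\delta^2)$ uniformly in $j$. Taking $j=i$, averaging over $j\le n$, and applying \ref{E2}(v) cover the three blocks of $z$, so $\hG_{\eta z}(h)=\OP(\delta)$. By \eqref{eq:eu} and \ref{E4}(ii),
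\[
\hG_{uz}(h)=n^{-1/2}\OP(\delta)+\OP(n^{-1})=\OP(\delta^2).
\]

(iii) We have $\hG_{FF^w}=\OP(T^{-1/2})$ by \ref{E2}(i). So \eqref{eq:eu} gives $\hG_{F\bar e}=\hG_{F\bar\xi}+\OP(\delta^2)$ and $\bar e_t=\bar\xi_t+\OP(\delta)$. By part (i),
\[
\hG_{F\bar e}\,\bar e_t=\zeta+\OP(\delta^2),\qquad \zeta:=\frac1T\sum_{s=1}^TF_s\,\bar\xi_s'\bar\xi_t .
\]
Under \ref{E4}(iv)(b), replacing $\bar\xi_s'\bar\xi_t$ by its mean changes $\zeta$ by $\OP((nT)^{-1/2})$. What is left has expected norm at most $T^{-1}\sqrt r\,\cB\sum_s\rho^{|s-t|}$. Hence $\zeta=\OP(\delta^2)$.

Now assume \ref{E4}(iv)(a). By \ref{E1}, $F_s$ is the mean square limit of $(\Lambda'\Lambda)^{-1}\Lambda'(\chi_{1s},\dots,\chi_{ns})'$. By \eqref{eq:gdfm} it is therefore a square summable filter of white noise, so its $l$-th coordinate has a spectral density $\phi$ on $[-\pi,\pi]$. Put $d(\theta):=T^{-1/2}\sum_{s=1}^Te^{\mathrm is\theta}\bar\xi_s$. For any $m>0$, independence and Parseval's identity give
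\[
T\,\E[\zeta_l^2\mid\xi]=\int|\bar\xi_t'd(\theta)|^2\phi(\theta)\,\mathrm d\theta
\le2\pi m\,\bar\xi_t'\hG_{\bar\xi}\,\bar\xi_t+\|\bar\xi_t\|^2\int_{\{\phi>m\}}\|d(\theta)\|^2\phi(\theta)\,\mathrm d\theta .
\]
The first term is $\OP(m\delta)$ by part (i). The second is $\OP(\int_{\{\phi>m\}}\phi)$, because $\E\|d(\theta)\|^2\le\cB$ by \eqref{eq:idio}. For $m=\delta^{-1/2}$ both tend to zero, and the conditional Markov inequality yields $\zeta=o_P(T^{-1/2})$.
\end{proof}

\begin{lemma}[Errors of the Rescaled Principal Components]\label{lem:v}
Let \ref{E1} and \ref{E2} hold.
\begin{itemize}
\item[(i)] $M$ and $B$ are invertible with probability tending to one, and
\[
GG'=I_r+\OP(\delta),\qquad v_t=\OP(\delta),\qquad \frac1T\sum_{s=1}^T\|v_s\|^2=\OP(\delta^2).
\]
\item[(ii)] In the GDFM, under \ref{E4}, $\hG_{vz}(h)=\OP(\delta^2)$ and $v_t\simeq n^{-1/2}\Gamma_\Lambda^{-1}\eta_t$.
\end{itemize}
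\end{lemma}
\begin{proof}
(i) We have $S=\bar\Lambda\hG_F\bar\Lambda'+\bar\Lambda\hG_{F\bar e}+\hG_{\bar eF}\bar\Lambda'+\hG_{\bar e}$. Hence
\begin{equation}\label{eq:S}
S=\bar\Lambda\bar\Lambda'+\OP(\delta),\qquad M=D_\Lambda+\OP(\delta).
\end{equation}
The first relation follows from \ref{E2}(i) and Lemma \ref{lem:cov}(i). The second follows from the first and \ref{E1}(ii), since the ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference (Weyl's inequality).

Next, $M=PSP'=BB'+\OP(\delta)$. This gives the invertibility and $GG'=I_r+\OP(\delta)$, and shows that $A$ and $K$ are $\OP(1)$. As $\hG_{v\bar e}=K\hG_{\bar e}$, identity \eqref{eq:id} and Lemma \ref{lem:cov}(i) yield
\[
\Delta=\OP(\delta).
\]
The bounds on $v$ now follow from $\|v_s\|\le\|u_s\|+\|\Delta\|\,\|\bar e_s\|$.

(ii) By \eqref{eq:id} and Lemma \ref{lem:cov}(i) and (ii),
\begin{equation}\label{eq:vz}
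\hG_{vz}(h)=\hG_{uz}(h)+\Delta\,\hG_{\bar ez}(h)=\OP(\delta^2).
\end{equation}
In particular $\hG_{v\bar e}=\OP(\delta^2)$. Insert this into \eqref{eq:id} and use $Q\bar e_t=\bar e_t-\bar\Lambda u_t=\bar e_t+\OP(\delta)$:
\[
v_t=u_t+A\,\hG_{F\bar e}\,\bar e_t+\OP(\delta^2)\simeq u_t\simeq n^{-1/2}\Gamma_\Lambda^{-1}\eta_t .
\]
The second step is Lemma \ref{lem:cov}(iii). The third follows from \eqref{eq:eu}, \ref{E1}(ii) and \ref{E4}(ii).
\end{proof}

Neither proof used \ref{E1}(iii) or \ref{E2}(iii).

\section{Additional Results: Counterexamples}\label{app:ex}
This appendix only justifies Remark \ref{rem:read}. Take $r=1$, $p=0$, $i=t=1$ and $\Lambda_j=(-1)^{j-1}$, so that $\Gamma_\Lambda^n=1$ and $e=\xi$. Let the $g_{js}$ be standard normal and let $\tau$ and the $F_s$ be uniform random signs, all independent. Put $\xi_{js}=g_{js}$ except where stated, and write $N_T:=T^{-1/2}\sum_{s=1}^TF_s\xi_{1s}$. ``The ratio'' means that of Theorem \ref{thm:clt} for $\chi_{11}$.

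Under \ref{E1} and \ref{E2} alone, $\|\hG_{v\bar e}\|\le\|\hG_v\|^{1/2}\|\hG_{\bar e}\|^{1/2}=o_P(\delta)$ and $A=1+o_P(1)$. So \eqref{eq:id} gives $v_1=u_1+\zeta+o_P(\delta)$. The first equality in \eqref{eq:vz} and \ref{E2}(v) give $\hG_{v\xi_1}=\hG_{u\xi_1}+\OP(\delta^2)$ and $\hG_{vF}=\OP(\delta^2)$. By \eqref{eq:ols} and \eqref{eq:fit},
\begin{equation}\label{eq:ex}
\widehat\chi_{11}-\chi_{11}=T^{-1/2}F_1N_T+n^{-1/2}\eta_1+F_1\hG_{u\xi_1}+\zeta+o_P(\delta).
\end{equation}

\begin{example}[Marginal limits]\label{ex:joint}
Let $\xi_{j1}=\Lambda_jF_jg_{1j}$ for $j\ge2$. The array $(\xi_{js})$ is orthonormal and orthogonal to $(F_s)$, so \eqref{eq:idio}, \ref{E1} and \ref{E4}(i), (ii) hold. Only date $1$ has been altered, and the vector at that date is still standard normal, so \ref{E2} and \ref{E4}(iii) hold. Given $(F_s)$, each row of the array is i.i.d.\ standard normal and the rows $j\ge2$ are independent, which gives \ref{E4}(iv)(b).

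Both $N_T$ and $\eta_1$ are exactly $\mathcal N(0,1)$, so the marginal limits hold with $U_{11}=V_{11}=1$. But for $n=T$ we have $\eta_1=N_T+o_P(1)$. By \eqref{eq:lin}, which does not use \ref{E3}, the ratio is $(1+F_1)N_T/\sqrt2+o_P(1)$. Its limit equals zero with probability $1/2$.
\end{example}

In the remaining examples $\xi$ is independent of $F$ and, given $\tau$, is a centred Gaussian array whose covariance operator has norm at most $4$. This gives \eqref{eq:idio}, \ref{E1} and \ref{E2}(iv), (v), while \ref{E2}(i) is immediate. For unit vectors $\omega,\omega^*$, Isserlis' formula shows that
\begin{equation}\label{eq:quad}
T^{-1/2}\sum_{s=1}^T(\omega'\xi_s)(\omega^{*\prime}\xi_{s-h})
\end{equation}
has bounded variance given $\tau$. For \ref{E2}(ii), (iii) and \ref{E4}(iii), only the conditional means are left to check. In Examples \ref{ex:weights} and \ref{ex:spec}, unit $1$ and date $1$ are unaltered, so \ref{E3} holds with $U_{11}=V_{11}=1$.

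\begin{example}[Equal weights]\label{ex:weights}
Let $\xi_s=g_s+\tau\nu_sg_{1s}$, where $\nu_s$ has entries $\Lambda_js^{-1/2}$ for $2\le j\le s$ and zeros elsewhere. The $\xi_s$ are serially uncorrelated with variance $I_n+\nu_s\nu_s'$, so \ref{E4}(i) holds. The conditional mean of a summand in \eqref{eq:quad} depends on $\tau$ only for $h=0$, through
\[
\tau\,(\omega_1\,\omega^{*\prime}\nu_s+\omega_1^*\,\omega'\nu_s).
\]
This is at most $2s^{-1/2}$ in absolute value if each of $\omega,\omega^*$ is a coordinate vector or $n^{-1/2}(1,\dots,1)'$, and also if $\omega=\omega^*=\bar\Lambda$. Hence \ref{E2} holds, and so does \ref{E4}(iii) with equal weights.

For $n=T$, however,
\[
\sqrt T\,\hG_{u\xi_1}=\tau\,T^{-3/2}\sum_{s=1}^T(s-1)s^{-1/2}g_{1s}^2+o_P(1)=\tfrac23\tau+o_P(1),
\]
while $\zeta=o_P(\delta)$ by Lemma \ref{lem:cov}(iii). By \eqref{eq:ex}, the ratio converges to a standard normal plus an independent $\pm\sqrt2/3$. This limit has variance $11/9$.
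\end{example}

\begin{example}[A factor outside the GDFM]\label{ex:spec}
Replace the factor by $F_s\equiv\tau$, which is not a filter of white noise, and let $\xi_{js}=g_{js}+j^{-1/2}g_{j1}$ for $2\le s\le j$. The rows of $\xi$ are independent and do not involve $\tau$, so \ref{E1}--\ref{E4} all hold. For $n=T$,
\[
\sqrt T\,\zeta=\tau\,T^{-3/2}\sum_{j=1}^T(j-1)j^{-1/2}g_{j1}^2+o_P(1)=\tfrac23\tau+o_P(1),
\]
while $\hG_{u\xi_1}=\OP(\delta^2)$ by Lemma \ref{lem:cov}(ii). By \eqref{eq:ex}, the ratio has the same limit as in Example \ref{ex:weights}.
\end{example}

\begin{example}[Degenerate variance]\label{ex:deg}
Let $\xi_{j1}=j^{-1/8}g_{j1}$ and $T=\lfloor n^{3/2}\rfloor$. Then $\E\eta_1^2$ is of exact order $n^{-1/4}$. Assumptions \ref{E1}--\ref{E4} and both rate conditions of [G] hold, with $U_{11}=1$ and $V_{11}=0$. By \eqref{eq:lin}, the ratio is $F_1N_T+\sqrt{T/n}\,\eta_1+o_P(1)$. The middle term is normal with variance of exact order $n^{1/4}$, so the ratio is not even tight.
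\end{example}

All four examples also satisfy E2(ii) and E4(iii) exactly as printed in [G]. With the second date held fixed, each of those sums is a centred product of two variables with bounded fourth moments.

\end{document}
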